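# Sharp complexity limits for nonlinearity measures of contractive polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinearity measure of a dynamical system is the smallest $\ell_2$-gain of the error that a linear model can achieve. In this paper, we determine how tightly this measure can be bounded in polynomial time. We consider contractive polynomial systems with a fixed number of states and inputs, and we count their degree and time constant as part of the problem size. For these systems, the Jacobian linearization yields in polynomial time a guaranteed bound within a factor of two, up to any prescribed additive error. We prove that no smaller factor is achievable unless P = NP, already for one state, one input, one output, and noise-free data. Under the same assumptions, the best factor for verifying a given linear model is exactly three, and no constant factor is achievable for linear filter design. Furthermore, we show without complexity assumptions that the state dimension does not bound the order of a nearly optimal linear model.

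**Index Terms.** Nonlinearity measures, data-driven system analysis, polynomial dynamical systems, computational complexity.

## I. Introduction

Linear robust control can be applied to a nonlinear plant once a linear model and a guaranteed bound on its error are available. The smallest such bound in the $\ell_2$-gain is the nonlinearity measure (NLM) of the plant [1], [2]. Hence, a tight estimate of the NLM and a model that attains it are the natural starting point for such a design.

The computation of NLMs has been pursued since their introduction. [3] and [4] analyze best linear models and treat special system classes. [5] and [6] bound the NLM over a finite horizon from input-output samples of a Lipschitz system. The branch-and-bound scheme in [6] converges for a given linear model, but it partitions the set of input trajectories and has no polynomial bound on its effort.

For polynomial systems and arbitrary horizons, Martin and Allgöwer [7] obtain a guaranteed bound and an optimized linear model from noisy data by semi-definite programming (SDP). Their SDP uses a quadratic storage function and a model with as many states as the plant. In their example, it reduces the error bound from 0.9072 for the Jacobian linearization to 0.4823. This leaves open how far such a bound can be from the true NLM, and whether any tractable method can guarantee an improvement on the Jacobian linearization.

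Known complexity results do not answer these questions. The hardness of stability and energy problems for polynomial systems in [9] and [10] relies on a growing state dimension, and [8] surveys earlier results in control. The hardness of $H_\infty$ rational approximation in [11] concerns models of restricted order. In contrast, the NLM is a convex minimization over linear models of any order, and we study it in fixed dimension, where the $\ell_2$-gain itself is tractable. We are not aware of an earlier hardness result for NLMs.

This work makes three contributions for contractive polynomial systems. First, Theorems 7 and 17 determine the best factor between a guaranteed bound and the true value that is achievable in polynomial time. Table I lists the result for the gain and for three problems of [7]. In particular, the Jacobian linearization has the best worst-case guarantee on the NLM among all polynomial-time methods unless P = NP. The hard systems have a scalar state, while their degree and time constant grow polynomially with the instance.

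Second, Theorem 11 shows unconditionally that any fixed limit on the model order, such as the one in [7], can cost a factor arbitrarily close to two. Third, Theorem 21 shows that polynomially many short experiments always witness a nearly tight lower bound on the NLM. For upper bounds, Corollary 18 excludes such short certificates unless NP = coNP.

**Table I.** Best achievable factor (Definition 3) under Assumption 1, for fixed dimensions and P ≠ NP.

| Property | Treated in [7] by | Best factor |
|---|---|---|
| $\ell_2$-gain | Section VI-C | 1 |
| NLM | Theorem 10 | 2 |
| Error of a given finite impulse response model | Lemma 9 | 3 |
| Error of the optimal linear filter | Remark 15 | no constant |

Section II specifies the setup, and Section III derives the achievable factors. Section IV realizes prescribed families of experiments by first-order systems. Section V uses this construction to prove the main result, and Section VI contains further consequences.

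## II. Problem formulation

### A. Notation

We write $|\cdot|$ for the maximum norm of a vector and for the induced matrix norm. Signals are real sequences that vanish at negative times. Their $\ell_2$-norm, $\ell_1$-norm, and inner product are $\|\cdot\|$, $\|\cdot\|_1$, and $\langle\cdot,\cdot\rangle$. The truncation $u_N$ keeps the first $N$ samples of $u$. To *clip* a signal means to set it to zero outside some time interval, which may be empty.

The unit impulse at time zero is $\iota$, and the unit delay is $\zeta$. We write $\hat a(\omega)=\sum_t a(t)e^{-i\omega t}$, and $\int$ without limits denotes the mean over $\omega\in[-\pi,\pi]$. The set $\mathcal G$ contains all causal linear time-invariant systems $G=\sum_{k\ge0}g(k)\zeta^k$ with finite $\ell_2$-gain. A finite impulse response (FIR) system is a polynomial in $\zeta$.

### B. NLM and related input-output properties

We study the system

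$$
H:\quad x(t+1)=f(x(t),u(t)),\quad y(t)=h(x(t),u(t)),\quad x(0)=0, \tag{1}
$$

with $n_x$ states, $n_u$ inputs, and $n_y$ outputs. All inputs satisfy $|u(t)|\le1$.

**Assumption 1 (Contractive polynomial system).** The maps $f$ and $h$ are polynomials of degree at most $d$ with rational coefficients, and they vanish at the origin. On the operation set $\mathbb P=[-1,1]^{n_x+n_u}$, they satisfy $|f|\le1$, $|h|\le1$, and

$$
|f(x,u)-f(x',u)|\le(1-1/\tau)|x-x'|
$$

for a known positive integer $\tau$, called the time constant.

The $\ell_2$-gain of a causal operator is $\|H\|=\sup_N\|H\|_N$, where

$$
\|H\|_N=\sup_{u_N\ne0}\frac{\|H(u)_N\|}{\|u_N\|}.
$$

By causality, $\|H\|$ is also the supremum of $\|H(u)\|/\|u\|$ over all finitely supported inputs $u\neq0$.

**Definition 2 (Additive error NLM [2], [3]).** The AE-NLM of $H$ is
$$\Phi=\inf_{G\in\mathcal G}\|H-G\|.$$

Clearly $\Phi\le\|H\|$, where equality means that no linear model is better than the zero model.

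We also consider two related quantities. The first is the error $\|H-G\|$ of a given model $G$. The second arises in linear filter design. Let $H'$ have the same state equation as $H$ but another output $y'$, which is measured. The smallest error with which a linear filter estimates $y$ from $u$ and $y'$ is

$$
\Gamma=\inf_{G_1,G_2\in\mathcal G}\|H-G_1-G_2H'\|\le\Phi .
$$

### C. Problem formulation

The *size* of an instance is the sum of $n_x,n_u,n_y,d,\tau$ and the number of bits needed to list its coefficients. A given model $G$ is supposed to be an FIR system, specified by the full list of its rational coefficients, which lie in $[-1,1]$.

**Definition 3 (Achievable factor).** Let $J$ be one of the quantities above and fix $n_x$ and $n_u$. A factor $c\ge1$ is achievable for $J$ if an algorithm returns, for every instance satisfying Assumption 1 and every $\epsilon\in(0,1)$, a number $\gamma$ with

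$$
J\le\gamma\le cJ+\epsilon
$$

in time polynomial in the size and in $1/\epsilon$.

The first inequality is the guarantee required for robust control, and the second limits the conservatism. Our goal is to find the smallest achievable factors.

## III. Guaranteed bounds from the Jacobian linearization

Let $G_J$ be the Jacobian linearization of (1) at the origin, with matrices $A_J,B_J,C_J,D_J$. Assumption 1 implies $|A_J|\le1-1/\tau$. We begin with the classical small-signal argument, compare [3] and [4].

**Lemma 4 (Error of the Jacobian linearization).** For every $G\in\mathcal G$,

$$
\Phi\le\|H-G_J\|\le2\Phi,\qquad
\|H-G\|\le\|H-G_J\|+\|G_J-G\|\le3\|H-G\|.
$$

*Proof.* Since $H(su)_N/s\to(G_Ju)_N$ for $s\to0$, we have $\|G_J-G\|\le\|H-G\|$. Hence $\|H-G_J\|\le2\|H-G\|$, and both claims follow. ∎

To evaluate these bounds, we reduce the gain to finitely many short inputs. By Markov's inequality [17], a polynomial of degree $d$ that is bounded by one on $[-1,1]$ has a derivative bounded by $d^2$ there. Set $\Lambda=(n_x+n_u)d^2$. Then $f$ and $h$ are $\Lambda$-Lipschitz on $\mathbb P$, and they differ from their linear parts by at most $\Lambda^2|(x,u)|^2$.

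In particular, $|x(t+1)|\le(1-1/\tau)|x(t)|+\Lambda|u(t)|$. Young's convolution inequality gives

$$
\Big(\sum_t|x(t)|^2\Big)^{1/2}\le\Lambda\tau\|u\|,\qquad \|H\|\le2\sqrt{n_y}\,\Lambda^2\tau. \tag{2}
$$

The next proof uses averaging over time shifts, a standard device for removing time variation [18].

**Lemma 5 (Reduction to a finite horizon).** For $G\in\mathcal G$, the FIR system $G^N=\sum_{k<N}(1-k/N)g(k)\zeta^k$ satisfies

$$
\|H-G^N\|\le\|H-G\|_N+\sqrt{n_y}\,\Lambda^2\tau^2/N .
$$

*Proof.* For $s=0,\dots,N-1$, let $H_s$ and $G_s$ be the systems $H$ and $G$ with their states reset to zero at all times congruent to $s$ modulo $N$. Summation over the windows between resets gives $\|H_s-G_s\|\le\|H-G\|_N$. The average of $G_s$ over $s$ is $G^N$.

If the last reset occurred at time $t-j$, then the outputs of $H$ and $H_s$ at time $t$ differ by at most $\Lambda(1-1/\tau)^j|x(t-j)|$. As $s$ varies, $j$ takes each value $0,\dots,N-1$ once. By Young's inequality and (2), the average of $H_s$ therefore differs from $H$ by at most $\sqrt{n_y}\Lambda^2\tau^2/N$ in gain. ∎

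Let $\mathcal U_{N,D}$ be the finite set of nonzero inputs of length $N$ with entries in $\mathbb Z/D$, and write $\operatorname{err}(G,u)=\|(H(u)-Gu)_N\|/\|u\|$.

**Lemma 6 (Reduction to quantized inputs).** Given $N$, $B$, and $\epsilon\in(0,1)$, one can choose $D$, polynomial in the size, $N$, $B$, and $1/\epsilon$, such that

$$
\max_{u\in\mathcal U_{N,D}}\operatorname{err}(G,u)\ge\|H-G\|_N-\epsilon
$$

for every $G\in\mathcal G$ whose coefficients have entries in $[-B,B]$.

*Proof.* Let $\mathcal E(u)=(H(u)-Gu)_N$ for inputs of length $N$. At each time, the states for two inputs $u$ and $u'$ differ by at most $\Lambda\tau\|u-u'\|$. The states of $H$ and $G_J$ differ by at most $\tau\Lambda^2(\Lambda\tau\|u\|)^2$. Hence there is an explicit, polynomially bounded $P\ge1$ with

$$
\|\mathcal E(u)-\mathcal E(u')\|\le P\|u-u'\|,\qquad \|\mathcal E(u)-(G_Ju-Gu)_N\|\le P\|u\|^2 .
$$

Put $\rho=\epsilon/(3P)$. If $\|u\|<\rho$, then rescaling $u$ to norm $\rho$ changes $\operatorname{err}(G,u)$ by at most $2P\rho$. If $\|u\|\ge\rho$, we round $u$ towards zero with $D\ge\sqrt{Nn_u}/\rho^2$. This moves $u$ by at most $\rho^2$ and does not increase its norm. Thus it decreases $\operatorname{err}(G,u)$ by at most $P\rho$. ∎

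**Theorem 7 (Achievable factors).** Under Assumption 1 and for fixed $n_x$ and $n_u$, the factor 1 is achievable for $\|H\|$, the factor 2 for $\Phi$, and the factor 3 for $\|H-G\|$. The returned bound on $\Phi$ is a valid error bound for the model $G_J$.

*Proof.* By Lemmas 5 and 6 with $G=0$, the gain is approximated to any prescribed accuracy by the maximum of $\|H(u)_N\|/\|u\|$ over $\mathcal U_{N,D}$, with polynomially bounded $N$ and $D$. Round the state towards zero after each step, on a grid of width $\nu$. Since $\|u\|\ge1/D$, this changes each ratio by at most $D\sqrt{Nn_y}\Lambda\tau\nu$. Hence an inverse polynomial width suffices.

The triple of time, rounded state, and input energy spent so far now takes polynomially many values. Dynamic programming finds the largest output energy for each triple, and thereby the largest ratio. Adding the error bounds yields a guaranteed upper bound, which proves the first claim.

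Next, realize $H-G_J$ with the state $(x,x_J/(\Lambda\tau))$, where $x_J$ is the state of $G_J$, and divide its output by $3\Lambda^2\tau$. This system satisfies Assumption 1 with $2n_x$ states, so the first claim applies to it. Finally, $\|G_J-G\|$ can be approximated on a frequency grid, because the frequency response has a polynomially bounded Lipschitz constant. Lemma 4 completes the proof. ∎

**Remark 8 (Noisy data).** The same guarantees hold if $f$ is unknown and can be sampled at chosen points, provided that the noise bound $\bar\epsilon$ is below an inverse polynomial threshold. Indeed, difference quotients with step $\sqrt{\bar\epsilon}$ give the entries of $A_J$ and $B_J$ up to $(\Lambda^2+1)\sqrt{\bar\epsilon}$. The resulting model is then within a polynomial multiple of $\sqrt{\bar\epsilon}$ of $G_J$ and takes its place. In the dynamic program, the noise acts as an additional rounding error.

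## IV. First-order systems with prescribed experiments

In this section, we construct first-order systems that copy certain waveforms from the input to the output with a prescribed sign. The main difficulty is to control the response to all other inputs.

### A. Realization of schedules

**Definition 9 (Schedule).** A schedule of length $T$ consists of:

- integer intervals $I_j\subseteq\{2,\dots,T\}$, called *slots*, with at least one time instant between any two;
- a sign $s_j\in\{-1,1\}$ for each slot;
- a list $a_{j,0},\dots,a_{j,Q-1}$ of scalar signals for each slot, which are supported in $I_j$, take values in $[-1,1]$, and include the zero signal.

A *selection* is a sum of one signal from each list. In a *clipped selection*, each of these signals may be clipped separately. The operator $\sigma$ multiplies a signal by $s_j$ on $I_j$ and by zero outside the slots.

Lists of different lengths are padded with zero signals. Their entries are supposed to be computable to polynomially many digits in polynomial time.

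**Proposition 10 (First-order realization).** Let a schedule, a positive integer $M$, and $\rho\in(0,1)$ be given. In time polynomial in $T,Q,M,1/\rho$, one can compute polynomials $f,\kappa,\kappa'$ in two scalar variables such that the systems

$$
x^+=f(x,u),\qquad H:\ y=\kappa(x,u)u,\qquad H':\ y'=\kappa'(x,u)u
$$

satisfy Assumption 1, have polynomial size and gain at most one, and have the following properties.

(a) For every selection $a$, there is a finitely supported input $u$ with

$$
\|u-\iota-a\|_1\le\rho,\qquad\|H(u)-\sigma a\|_1\le\rho,\qquad\|H'(u)-a\|_1\le\rho .
$$

(b) Let $R$ be an FIR system of degree at most $M$ with $\|R\|\le1$. If $\|\sigma b-Rb\|\le\rho$ for every clipped selection $b$, then

$$
\|H-RH'\|\le3\rho,\qquad\|H-R/2\|\le1/2+3\sqrt\rho .
$$

*Proof.* We first prove the properties for a Lipschitz system and then approximate it.

*Step 1: Construction.* Let $\Theta=\lceil\max\{M+1,12(T+1)/\rho\}\rceil$ and

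$$
\nu=\frac1\Theta,\quad\lambda=e^{-\nu},\quad\eta_1=\frac\nu{16},\quad\eta=\frac{\nu\eta_1}Q,\quad\eta_2=\frac{\nu\eta}8,\quad\eta_3=\nu\eta_2 .
$$

Note that $1/\eta$ is an integer multiple of $4Q$. For $0<|x|\le1$, define the *phase* $p=\log_\lambda|x|\ge0$. Its integer part serves as a clock, and its fractional part stores a list index.

A *node* is a point $p=k\eta$, $k\in\mathbb Z$, such that $\lfloor p\rfloor$ lies in a slot $I_j$ and $\operatorname{dist}(p,\mathbb Z)\ge1/4$. We define three functions of the phase.

- At such a node, $\psi(p)=a_{j,\,k\bmod Q}(\lfloor p\rfloor)$. At the other points of $\eta\mathbb Z$, $\psi(p)=0$. In between, $\psi$ is interpolated linearly.
- If $\lfloor p\rfloor$ lies in a slot, $\chi(p)=0$. Otherwise, $\chi(p)=\min\{1,4\operatorname{dist}(p,\mathbb Z)\}$.
- With $\mathcal N$ the set of nodes, $\theta(p)=\max\{0,1-\operatorname{dist}(p,\mathcal N)/\eta_3\}$.

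The drift $\Delta$, the state map $f_0$, and the gate $\mu$ are

$$
\begin{aligned}
\Delta(p,u)&=\eta_1\chi(p)|u|+\eta_2|u-\psi(p)|,\\
f_0(x,u)&=\max\{\lambda^{1+\Delta(p,u)}|x|,\ u-\lambda|x|\},\\
\mu(x,u)&=\min\{\theta(p),\ \theta(p+\Delta(p,u))\}.
\end{aligned}\tag{3}
$$

At $x=0$, the first branch of $f_0$ and the gate are zero. The outputs are $y'=\mu u$ and $y=\kappa_0u$, where $\kappa_0=s_j\mu$ if $\lfloor p\rfloor\in I_j$ and $\kappa_0=0$ otherwise.

We have $0\le\Delta\le\nu/8$, and $\Delta$ is Lipschitz in $p$ with constant $4\eta_1+2\eta_2/\eta=\nu/2$. Almost everywhere, the derivative of the first branch with respect to $|x|$ is $\lambda^{1+\Delta}(1+\partial_p\Delta)$, which lies between $0$ and $e^{-\nu}(1+\nu/2)\le1-\nu/4$. Thus $f_0$ maps $[-1,1]^2$ into $[0,1]$, is $(1-\nu/4)$-Lipschitz in $x$, and is 1-Lipschitz in $u$.

If $p<T+1$, then $|x|>e^{-1/12}>0.9$. In this range the first branch is the larger one, so that

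$$
p(t+1)=p(t)+1+\Delta(p(t),u(t)). \tag{4}
$$

The gate vanishes for $p\ge T+1$ and near integer phases. Therefore, $\mu$ and $\kappa_0$ have polynomially bounded Lipschitz constants.

*Step 2: Property (a).* Apply $u(0)=\lambda^{3/2}$, which gives $p(1)=3/2$. At the instant before each slot, apply $u=k\eta/(\eta_1+\eta_2)\le\nu$ with $0\le k<Q$. At this instant $\chi=1$ and $\psi=0$, so the drift is $k\eta$. We choose $k$ such that the next phase is a node with the desired list index. At all other times, apply $u(t)=a(t)$, which causes no drift.

The fractional part of the phase stays in $[1/2,5/8]$, and $\mu=1$ in every slot. Hence $y=\sigma a$, $y'=a$, and $\|u-\iota-a\|_1\le(T+1)\nu\le\rho$.

*Step 3: Property (b).* Let $u$ be any finitely supported input. An *episode* is a maximal time interval on which $p(t)<T+1$. The outputs vanish outside episodes, and by (4) an episode has at most $T+1$ samples.

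The first branch of $f_0$ cannot start an episode. Hence $u-\lambda x>0.9$ at the preceding instant, which forces $u>0.9$ and $\lambda x<0.1$. Thus there are at most $\|u\|^2/0.81$ episodes. Moreover, $x(t+1)\ge\lambda^2x(t)$ always holds. Passing from $x>0.9$ to $\lambda x<0.1$ in $k$ steps therefore requires $(2k+1)\nu>\ln9>2$. Consequently, episodes are at least $\Theta>M$ samples apart.

Consider an episode in which $\mu$ is positive at least once. By (4), $\xi(t)=p(t)-t$ is nondecreasing and varies by less than $1/8$. At an instant with $\mu>0$, its distance to $\mathbb Z$ exceeds $1/4-\eta_3$. After shifting the time axis, we can therefore assume $\xi(t)\in(0,1)$ throughout the episode. Then $y=\sigma y'$ on this episode.

On the part of the episode within a slot $I_j$, we have $\chi=0$. There, the values $\xi(t)$ and $\xi(t+1)$ vary by at most $2(T+1)\eta_2<\eta/4$. Hence at most one multiple $k\eta$ comes within $\eta_3$ of them. Either $\mu$ vanishes on this part, or

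$$
\mu(t)=\min\{\vartheta(\xi(t)),\vartheta(\xi(t+1))\},\qquad\vartheta(\xi)=\max\{0,1-|\xi-k\eta|/\eta_3\}.
$$

Since $\xi$ is monotone, the instants of this part with $\mu(t)>s$ form an interval for each $s\in(0,1)$.

If $\mu(t)>0$, then $\Delta<2\eta_3$, and hence $|u(t)-\psi(p(t))|\le2\nu$. In addition, $|\psi(p(t))-a_{j,k\bmod Q}(t)|\le2\eta_3/\eta\le\nu$. Consequently, there is a selection $a$ such that, on this episode, $y'$ differs by at most $3\nu$ per sample from

$$
\mu a=\int_0^1 1_{\{\mu>s\}}\,a\,\mathrm ds ,
$$

which is an average of clipped selections. By the hypothesis on $R$, the contribution of the episode to $y-Ry'$ has norm at most $\rho+6\nu\sqrt{T+1}\le3\rho/2$. Contributions of different episodes have disjoint supports, because $R$ has degree at most $M$. Thus

$$
\|y-Ry'\|\le2\rho\|u\|. \tag{5}
$$

Since $0\le\mu\le1$, we also have $\|y\|=\|y'\|\le\|u\|$ and $\|y\|^2\le\langle y',u\rangle$. With the adjoint $R^\top$, (5) gives

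$$
\|y'-R^\top y\|^2\le2\langle y-Ry',y\rangle\le4\rho\|u\|^2,
$$

and therefore

$$
\|y-Ru/2\|^2\le\langle y'-R^\top y,u\rangle+\tfrac14\|u\|^2\le(1/2+2\sqrt\rho)^2\|u\|^2. \tag{6}
$$

*Step 4: Polynomial approximation.* We use the tensor-product Bernstein polynomial of degree $D$ in each variable on $[-1,1]^2$ [17]. Its values are convex combinations of the sampled values, and its partial derivatives are convex combinations of difference quotients. For a function that is $\ell$-Lipschitz in each variable, its error is at most $2\ell/\sqrt D$.

Apply this to $f_0$, $\kappa_0$, and $\mu$. We round the samples to rationals with error at most $\nu/(8D)$, keeping those of $f_0$ and $\mu$ in $[0,1]$ and those of $\kappa_0$ in $[-1,1]$. Call the resulting polynomials $f_1$, $\kappa$, and $\kappa'$, and set $f=f_1-f_1(0,0)$. Then $|f|,|\kappa|,|\kappa'|\le1$, and Assumption 1 holds with $\tau=8\Theta$.

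If $e$ bounds the three approximation errors, then $|f-f_0|\le2e$. By contraction, the two state trajectories differ by at most $8e/\nu$ at all times. Hence a polynomially large $D$ ensures that both outputs change by at most $\nu|u(t)|$ at each time. Property (a) follows from Step 2, and property (b) from (5) and (6). ∎

### B. Order of the optimal linear model

A first consequence requires no complexity assumption.

**Theorem 11 (Models of bounded order).** For every $n\ge0$ and $\epsilon\in(0,1)$, there is a system satisfying Assumption 1 with $n_x=n_u=n_y=1$ and $\|H\|\le1$ such that $\Phi\le1/2+\epsilon$, whereas $\|H-G\|\ge1-\epsilon$ for every $G\in\mathcal G$ of order at most $n$.

*Proof.* Let $M=n+3$, $W=20/\epsilon$, and $\rho=\epsilon^2/9$, and let $L$ be a large multiple of $2M$. For $k=1,\dots,M-1$, set

$$
a_k(t)=WL^{-1/2}\cos(\pi kt/M),\qquad0\le t<L,
$$

so that $\|a_k\|^2=W^2/2$. Place delayed copies of the signals with even $k$ in a slot with sign $+1$, and of those with odd $k$ in a slot with sign $-1$.

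For $R=\zeta^M$ and a clipped selection $b$, each slot contributes at most $2M$ nonzero samples to $\sigma b-Rb$. Hence $\|\sigma b-Rb\|\le2W\sqrt{2M/L}\le\rho$ for large $L$. Proposition 10 yields $H$ with $\Phi\le1/2+\epsilon$.

Suppose $\|H-G\|<1-\epsilon$. Then $\|G\|\le2$, and property (a) gives $\|(-1)^ka_k-Ga_k\|\le(1-\epsilon)\|a_k\|+7$. Therefore,

$$
(-1)^k\int\operatorname{Re}\hat g\,|\hat a_k|^2=(-1)^k\langle a_k,Ga_k\rangle\ge\frac\epsilon2\|a_k\|^2 .
$$

For large $L$, less than a fraction $\epsilon/4$ of the energy of $a_k$ lies outside the band $\big||\omega|-\pi k/M\big|<\pi/(2M)$. Thus $(-1)^k\operatorname{Re}\hat g$ is positive somewhere in this band, and $\operatorname{Re}\hat g$ changes sign at least $n+1$ times in $(0,\pi)$. For a model of order at most $n$, however, $\operatorname{Re}\hat g$ has the sign of a polynomial of degree at most $n$ in $\cos\omega$. ∎

Hence the restriction to models of order $n_x$ in [7, Theorem 10] can lose a factor arbitrarily close to two, regardless of the data and the storage function. By Lemma 4, this restriction alone never loses more.

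## V. Limits of the inference on AE-NLM

We now encode a Boolean formula in a schedule. Certain signals, called codewords, are copied with sign $+1$, and a second family is copied with sign $-1$. If the formula is satisfiable, then a signal of the second family is a sum of codewords, which no linear system can reproduce with the correct signs. Otherwise, one causal filter produces nearly the correct sign for both families.

The starting point is the following consequence of the PCP theorem [12] and the parallel repetition theorem [13], see also [14]. A *label cover instance* consists of a bipartite multigraph with vertices $V=V_1\cup V_2=\{1,\dots,n\}$ and edges $E$, a label set $[q]=\{1,\dots,q\}$, and a map $\pi_{e,v}:[q]\to[q]$ for each edge $e$ and endpoint $v$. A labeling $l:V\to[q]$ satisfies an edge $e$ with endpoints $v,v'$ if $\pi_{e,v}(l(v))=\pi_{e,v'}(l(v'))$.

**Proposition 12 (Label cover [12], [13]).** For every $\delta_0>0$, there are a constant $q$ and a polynomial-time map from 3SAT formulas to label cover instances with the following property. If the formula is satisfiable, then some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\delta_0$ of the edges.

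Measuring the agreement of labels by a Euclidean norm is known from [14] and [15]. Here, the measuring operator must in addition be scalar, causal, and time-invariant. We achieve this with two classical tools, namely Riesz products [16] and the Cayley transform of a positive real function.

### A. Codewords and a separating filter

Fix an integer $W\ge1000$, set $\delta=W^{-8}$, and choose an integer $r$ with $6(23/24)^r\le\delta^{3/2}$. These numbers are constants. Apply Proposition 12 with $\delta_0=4^{-r}\delta$.

A tuple $\mathbf v\in V^r$ is a *corner* of $\mathbf e\in E^r$, written $\mathbf v\in\mathbf e$, if each $v_i$ is an endpoint of $e_i$. Every $\mathbf e$ has $2^r$ corners. The maps $\pi_{\mathbf e,\mathbf v}:[q]^r\to[q]^r$ act componentwise. A *channel* is a pair $c=(\mathbf e,\mathbf k)\in E^r\times[q]^r$. We number the channels by $1,\dots,K$ and set $L=4^{r+2}K^4/\delta$.

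Channel $c$ receives the frequency $\omega_c=\pi(c-1/2)/K$, the band $\pi(c-1)/K\le|\omega|<\pi c/K$, and the pulse

$$
\phi_c(t)=(1-|t-L|/L)\cos(\omega_c(t-L)),\qquad0\le t\le2L.
$$

With the Fejér kernel $F(\omega)=\sin^2(L\omega/2)/(L\sin^2(\omega/2))$, we have

$$
|\hat\phi_c(\omega)|=\tfrac12\big(F(\omega-\omega_c)+F(\omega+\omega_c)\big).
$$

Thus $|\hat\phi_c|$ is a trigonometric polynomial of degree less than $L$ with mean one. Moreover, $0\le F\le L$, $\int F^2\ge2L/3$, and $F\le4K^2/L$ at distance at least $\pi/(2K)$ from $2\pi\mathbb Z$. It follows that

$$
\frac L3\le\|\phi_c\|^2\le L,\qquad\sum_c|\hat\phi_c|\le\frac L2+\frac{4K^3}L\le L, \tag{7}
$$

and that $|\hat\phi_c|\le4K^2/L$ outside the band of $c$.

Each $\mathbf v\in V^r$ receives the time $t(\mathbf v)=5L\sum_{i=1}^r(2n)^{i-1}v_i$. These times are distinct multiples of $5L$. The *codeword* of $c=(\mathbf e,\mathbf k)$ is

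$$
w_c=\sum_{\mathbf v\in\mathbf e}\zeta^{t(\mathbf v)}\phi_c,\qquad 2^rL/3\le\|w_c\|^2\le2^rL .
$$

**Lemma 13 (Decoupling of channels).** Let $G\in\mathcal G$ be scalar with impulse response $g$.

(a) If each $b_c$ is a sum of at most $2^r$ delayed and clipped copies of $\phi_c$, then

$$
\Big\|G\sum_cb_c\Big\|\le\Big(\sum_c\|Gb_c\|^2\Big)^{1/2}+\|G\|\sqrt{\delta L}.
$$

(b) If $w=\sum_{c\in\mathcal C}w_c$ for a nonempty set $\mathcal C$ of channels, then

$$
\Big|\langle w,Gw\rangle-\sum_{c\in\mathcal C}\langle w_c,Gw_c\rangle\Big|\le\delta\|g\|\sum_{c\in\mathcal C}\|w_c\|^2 .
$$

*Proof.* A clipped triangular window is an average of indicator functions of intervals. By the geometric sum formula, a clipped pulse thus has a Fourier transform bounded by $1/\sin(\pi/(4K))\le2K$ outside its band. Hence the part of $b_c$ outside its band has norm at most $2^{r+1}K$. The parts inside the bands remain orthogonal after applying $G$. The triangle inequality gives (a), since $2^{r+1}K^2\le\sqrt{\delta L}$.

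For $c\ne c'$, every frequency is outside one of the two bands. Therefore $|\hat w_c\hat w_{c'}|\le4^{r+1}K^2$, which yields $|\langle w_c,Gw_{c'}\rangle|\le4^{r+1}K^2\|g\|$. The sum over all pairs is at most $\delta L\|g\|/4$, which proves (b). ∎

The next lemma provides a causal filter that nearly preserves every codeword, although it nearly negates each pulse of which the codeword consists.

**Lemma 14 (Separating filter).** There is a scalar $R_0\in\mathcal G$ with $\|R_0\|\le1$ such that

$$
\|b+R_0b\|^2\le4\delta\|b\|^2,\qquad\|w_c-R_0w_c\|^2\le\delta\|w_c\|^2 \tag{8}
$$

for every signal $b$ supported on $2L+1$ consecutive samples and every channel $c$. Moreover, an FIR system $R$ with rational coefficients, $\|R\|\le1$, and $\|R-R_0\|\le\sqrt\delta$ can be computed in polynomial time.

*Proof.* Consider the even trigonometric polynomial

$$
\Pi=\delta+\frac\delta{L^2}\sum_c\big(2^{-r}|\hat w_c|^2-|\hat\phi_c|^2\big).
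$$

By (7), $\sum_c|\hat\phi_c|^2\le L^2$. Hence, for every $c$,

$$
\Pi\ge\delta2^{-r}L^{-2}|\hat w_c|^2\ge0. \tag{9}
$$

Each term of the sum in $\Pi$ consists of cross-correlations of pulses whose starting times are at least $5L$ apart. Thus it has no Fourier coefficients at lags of modulus at most $2L$.

Let $Z(\zeta)$ be the real polynomial with $\operatorname{Re}Z(e^{-i\omega})=\Pi(\omega)$. Then $Z=\delta+O(\zeta^{2L+1})$, and $\operatorname{Re}Z\ge0$ on the closed unit disc by the maximum principle. Therefore,

$$
R_0=\frac{Z-1}{Z+1}=\frac{\delta-1}{\delta+1}+O(\zeta^{2L+1})
$$

belongs to $\mathcal G$ and satisfies $\|R_0\|\le1$. For $b$ as in the claim, $\langle b,R_0b\rangle=\frac{\delta-1}{\delta+1}\|b\|^2$. Hence $\|b+R_0b\|^2\le2\|b\|^2+2\langle b,R_0b\rangle\le4\delta\|b\|^2$.

For the second inequality, let $v_i,v_i'$ be the endpoints of $e_i$ and put $\beta_i=5L(2n)^{i-1}|v_i-v_i'|$. The sum over the corners factorizes into a Riesz product,

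$$
|\hat w_c|^2=2^r|\hat\phi_c|^2\prod_{i=1}^r(1+\cos\beta_i\omega).
$$

Squaring shows that $\sqrt{1+s}\le1+s/2-s^2/12$ for $|s|\le1$. Hence

$$
\sqrt{1+\cos\beta_i\omega}\le\tfrac{23}{24}+\tfrac12\cos\beta_i\omega-\tfrac1{24}\cos2\beta_i\omega .
$$

Since $1\le|v_i-v_i'|\le n-1$, we have $\beta_i-2\sum_{j<i}\beta_j\ge5L$. Thus $|\sum_ik_i\beta_i|\ge5L$ for all integers $|k_i|\le2$ that are not all zero. As $|\hat\phi_c|$ has degree less than $L$ and mean one, only the product of the constant terms survives integration. This gives

$$
\int|\hat w_c|\le2^{r/2}(23/24)^r .
$$

On the unit circle, $|1-R_0|^2=4/|1+Z|^2\le4/(1+\Pi)\le2/\sqrt\Pi$. Together with (9), we obtain

$$
\|w_c-R_0w_c\|^2\le\frac{2^{r/2+1}L}{\sqrt\delta}\int|\hat w_c|\le\frac6{\sqrt\delta}\Big(\frac{23}{24}\Big)^r\|w_c\|^2\le\delta\|w_c\|^2 .
$$

Finally, $|R_0'|\le2|Z'|$ on the unit circle, which is polynomially bounded. The Fejér mean of degree $M$ of $R_0$ has gain at most one and error $O(\max|R_0'|/\sqrt M)$. Hence a polynomially large $M$ achieves the error $\sqrt\delta/2$. Its coefficients follow by power series division. Shrinking them slightly and rounding them yields $R$. ∎

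### B. The system associated with a formula

Let $\alpha=W/\sqrt{2^rL|E|^r}$ and $T_0=\max_{\mathbf v}t(\mathbf v)+2L$. We use a schedule of length $2T_0$ with three kinds of slots. Each list also contains the zero signal.

1) The *probe slot* $\{2\}$ has sign $-1$ and contains the impulse $\zeta^2\iota$.

2) For each $\mathbf v\in V^r$, the *label slot* $\{t(\mathbf v),\dots,t(\mathbf v)+2L\}$ has sign $-1$. For each $\mathbf l\in[q]^r$, it contains

$$
\alpha\,\zeta^{t(\mathbf v)}\sum_{\mathbf e:\,\mathbf v\in\mathbf e}\phi_{(\mathbf e,\pi_{\mathbf e,\mathbf v}(\mathbf l))}.
$$

3) The *codeword slot* $\{T_0+2,\dots,2T_0\}$ has sign $+1$. For each channel $c$, it contains $W(2^rL)^{-1/2}\zeta^{T_0}w_c$.

All entries are bounded by $W\sqrt{K/L}\le1$, and the schedule has polynomial size. Let $H$ and $H'$ be given by Proposition 10 with $\rho=14/W$ and with $M$ from Lemma 14.

**Lemma 15 (Upper bounds).** If the formula is unsatisfiable, then

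$$
\|H-RH'\|\le42/W,\qquad\|H-R/2\|\le1/2+12/\sqrt W .
$$

*Proof.* We verify the hypothesis of Proposition 10(b). Split a clipped selection as $b=b^0+b^-+b^+$ according to the three kinds of slots. By (8), $\|b^0+R_0b^0\|\le2\sqrt\delta$.

The part $b^-$ assigns a tuple $\mathbf l(\mathbf v)\in[q]^r$ to each $\mathbf v$, where a zero signal is treated as an arbitrary list entry clipped to the empty interval. We say that $\mathbf e$ has a *collision* if two of its corners have the same value of $\pi_{\mathbf e,\mathbf v}(\mathbf l(\mathbf v))$.

To count collisions, specify a corner by its pattern in $\{1,2\}^r$, which tells on which side of the graph each component lies. Fix two distinct patterns, a coordinate $i$ in which they differ, and all edges $e_j$ with $j\ne i$. One corner then depends only on the endpoint of $e_i$ in $V_1$, and the other only on the endpoint in $V_2$. Thus the $i$-th components of their tuples define a labeling of $V$. If the two corners collide, this labeling satisfies $e_i$, which happens for at most a fraction $\delta_0$ of the edges. Summing over the pairs of patterns, at most a fraction $4^r\delta_0=\delta$ of all $\mathbf e\in E^r$ have a collision.

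Write $b^-=\alpha\sum_cb_c$ by collecting the pulses of each channel. For every $\mathbf e$, we have $\sum_{\mathbf k}\|b_{(\mathbf e,\mathbf k)}\|^2\le2^rL$. If $\mathbf e$ has no collision, each $b_{(\mathbf e,\mathbf k)}$ contains at most one pulse, and (8) applies. Otherwise, we use $\|1+R_0\|\le2$. Hence

$$
\sum_c\|b_c+R_0b_c\|^2\le8\delta\,2^rL|E|^r .
$$

Lemma 13(a) now gives $\|b^-+R_0b^-\|\le5W\sqrt\delta$ and $\|b^-\|\le2W$.

The part $b^+$ is a difference of two truncations of a scaled and delayed codeword $a$ with $\|a\|\le W$. For any truncation $a_N$, the bound $\|R_0\|\le1$, causality, and (8) yield

$$
\|a_N-R_0a_N\|^2\le2\langle a_N,a_N-R_0a_N\rangle=2\langle a_N,a-R_0a\rangle\le2W^2\sqrt\delta .
$$

Thus $\|b^+-R_0b^+\|\le3W\delta^{1/4}$. Since $\|b\|\le4W$, replacing $R_0$ by $R$ adds at most $4W\sqrt\delta$. In total, $\|\sigma b-Rb\|\le14W\delta^{1/4}=\rho$. ∎

For the opposite direction, define

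$$
m(G)=\min_c\frac{\langle w_c,Gw_c\rangle}{\|w_c\|^2}.
$$

**Lemma 16 (Lower bounds).** Let $G_1,G_2\in\mathcal G$ satisfy $\gamma=\|H-G_1-G_2H'\|\le2$, and set $G=G_1+G_2$. Then

$$
\gamma\ge1-m(G)-10/W. \tag{10}
$$

If the formula is satisfiable, then also

$$
\gamma\ge1+m(G)-11/W. \tag{11}
$$

*Proof.* Let $g_1,g_2,g$ be the impulse responses, $C=\|g_1\|+\|g_2\|$, and $C_0=2+\rho(3+C)$. By Proposition 10(a) and Young's inequality, every selection $a$ satisfies

$$
\|\sigma a-Ga-g_1\|\le\gamma\|a\|+C_0 .
$$

The zero selection gives $\|g_1\|\le C_0$, and the probe impulse then gives $\|g\|\le3+2C_0$. Hence $C\le2\|g_1\|+\|g\|\le11+4\rho(3+C)$. Since $\rho\le1/60$, this implies $C\le12$ and $C_0\le9/4$. Therefore,

$$
\|g\|\le8,\qquad\|\sigma a-Ga\|\le\gamma\|a\|+5. \tag{12}
$$

First select only a codeword. Then $\sigma a=a$ and $\|a\|\ge W/2$, so (12) gives $\langle a,Ga\rangle\ge(1-\gamma-10/W)\|a\|^2$. By time invariance, this proves (10).

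Now let the labeling $l$ satisfy all edges. Select $(l(v_1),\dots,l(v_r))$ in the label slot of each $\mathbf v$, and zero in the other slots. All corners of a tuple $\mathbf e$ then use the same channel $c(\mathbf e)$. Hence the selection is $a=\alpha w$ with $w=\sum_{\mathbf e}w_{c(\mathbf e)}$, and $\sigma a=-a$.

Put $\Sigma=\sum_{\mathbf e}\|w_{c(\mathbf e)}\|^2$. Lemma 13(b) for the identity gives $|\|w\|^2-\Sigma|\le\delta\Sigma$, and thus $\|a\|\ge W/2$. By Lemma 13(b) for $G$ and by (12),

$$
\begin{aligned}
m(G)\Sigma&\le\langle w,Gw\rangle+8\delta\Sigma\\
&\le(\gamma-1+10/W)\|w\|^2+8\delta\Sigma\le(\gamma-1+11/W)\Sigma ,
\end{aligned}
$$

which is (11). ∎

### C. Sharp approximation factors

**Theorem 17 (Limits of guaranteed inference).** Fix $\epsilon\in(0,1/4)$. For systems satisfying Assumption 1 with $n_x=n_u=n_y=1$ and gain at most one, it is NP-hard to distinguish

1) $\Phi\ge1-\epsilon$ from $\Phi\le1/2+\epsilon$;

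2) $\|H-G\|\ge3/2-\epsilon$ from $\|H-G\|\le1/2+\epsilon$, for a given FIR model $G$;

3) $\Gamma\ge1-\epsilon$ from $\Gamma\le\epsilon$, with one measured output.

Consequently, if P ≠ NP, then for any fixed $n_x,n_u\ge1$ the smallest achievable factor is 2 for $\Phi$ and 3 for $\|H-G\|$, and no constant factor is achievable for $\Gamma$.

*Proof.* Choose $W\ge1000$ with $12/\sqrt W\le\epsilon$. The systems $H$, $H'$, and $G=R/2$ are computed from the formula in polynomial time. For an unsatisfiable formula, Lemma 15 gives the three upper bounds.

For a satisfiable formula, adding (10) and (11) gives $\Phi\ge\Gamma\ge1-11/W$. Moreover, Lemma 14 implies $\|w_c-Rw_c\|\le2\sqrt\delta\|w_c\|$, and hence $m(R/2)\ge1/2-\sqrt\delta$. Since $\|H-R/2\|\le3/2$, we can apply (11) with $G_1=R/2$ and $G_2=0$ to obtain $\|H-R/2\|\ge3/2-12/W$.

An algorithm with a factor below 2, a factor below 3, or any constant factor, respectively, would distinguish these cases for sufficiently small $\epsilon$. Adding unused states and inputs does not change the three quantities. Theorem 7 provides the matching algorithms. ∎

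We comment on the scope of this result. By item 1), it is hard to tell a system for which no linear model is noticeably better than zero from one for which a linear model halves the error. This hardness does not stem from the dynamics alone, since the gain of the same systems is tractable by Theorem 7. By item 2), it does not stem from the search for the model alone either.

Theorem 17 also applies to data-driven inference. Noise-free samples of $f$ on a rational $(d+1)\times(d+1)$ grid can be generated in polynomial time and determine $f$ uniquely. Hence the limits persist when the feasible system set of [7] is a single point. On the other hand, they are worst-case statements in which $d$ and $\tau$ grow. They do not exclude tight bounds for a particular system of low degree.

## VI. Further investigation of NLMs

### A. Certificates, linear models, and other measures

One might try to avoid Theorem 17 by accepting an expensive, non-convex search for a storage function and multipliers. The next result shows that certificates of polynomial size need not exist at all.

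**Corollary 18 (Certificates for upper bounds).** Let $c<2$ and suppose NP ≠ coNP. Then no sound type of certificate that can be checked in polynomial time provides, for all first-order systems satisfying Assumption 1 and all $\epsilon\in(0,1)$, a certificate of polynomial length for an upper bound $\gamma\le c\Phi+\epsilon$ on $\Phi$.

*Proof.* For small $\epsilon$ and an unsatisfiable formula, such a certificate would prove $\Phi<1-\epsilon$ for the system of Theorem 17. It would thus be a short proof of unsatisfiability. ∎

A gap also remains if only a linear model is requested, without a bound on its error.

**Corollary 19 (Linear models without error bound).** Let $c<4/3$. Unless P = NP, no polynomial-time algorithm returns, for all first-order systems satisfying Assumption 1 and all $\epsilon\in(0,1)$, a state-space model $G$ with rational matrices and $\|H-G\|\le c\Phi+\epsilon$.

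*Proof.* Apply the algorithm to the system of Section V-B. For a satisfiable formula, $\Phi\le1$ and (11) give $m(G)\le c-1+\epsilon+11/W$. For an unsatisfiable formula, Lemma 15 and (10) give

$$
m(G)\ge1-c/2-12c/\sqrt W-\epsilon-10/W.
$$

Since $c-1<1-c/2$, the two cases are separated for small $\epsilon$ and large $W$. The value $m(G)$ depends on polynomially many impulse response coefficients, so it can be approximated in polynomial time. ∎

The limit of Theorem 17 extends to the further NLMs of [3] and [7, Definition 14], with models from $\mathcal G$. The inverse multiplicative output error NLM divides the norm of $H(u)-Gu$ by that of $H(u)$. The multiplicative input error NLM and the feedback error NLM divide the norm of $GH(u)-u$ by that of $u$ and of $H(u)$, respectively. In each case, the supremum over inputs and horizons is minimized over $G$.

**Corollary 20 (Further NLMs).** Unless P = NP, no factor below 2 is achievable for any of these three measures, already for $n_x=n_u=n_y=1$.

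*Proof.* Take $H$ from Theorem 17 and $\tilde H=\mathrm{id}+\beta H$ with a small rational constant $\beta\in(0,1/2)$. On every horizon, the ratio of the output and input norms of $\tilde H$ lies in $[1-\beta,1+\beta]$. Moreover,

$$
\tilde H-(1+\beta G)=\beta(H-G),\qquad(1-\beta G)\tilde H-\mathrm{id}=\beta(H-G-\beta GH).
$$

In either expression, any $G$ that gives a gain no larger than that for $G=0$ satisfies $\|G\|\le4$. Hence all three measures of $\tilde H$ equal $\beta(\Phi+O(\beta))$, with an absolute constant in the error term. The system $\tilde H/2$ satisfies Assumption 1, and the scaling changes each measure by a fixed factor. The claim follows from Theorem 17 for small $\beta$. ∎

### B. Lower bounds from finitely many experiments

In contrast to upper bounds, nearly tight lower bounds always have short certificates. Let $\mathcal B$ be the box of FIR models of degree less than $N$ whose coefficients have entries bounded by $B=4n_y\Lambda^2\tau$. For nonzero inputs $u^1,\dots,u^S$ of length $N$, define

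$$
\underline\Phi=\min_{G\in\mathcal B}\max_{i=1,\dots,S}\operatorname{err}(G,u^i).
$$

This convex program only involves the $S$ measured input-output trajectories.

**Theorem 21 (Short experimental witnesses).** Under Assumption 1, $\underline\Phi\le\Phi$ for all such inputs. Moreover, for every $\epsilon\in(0,1)$, there are $N$ and $D$, polynomial in the size and $1/\epsilon$, and $S\le Nn_un_y+1$ inputs in $\mathcal U_{N,D}$ with $\underline\Phi\ge\Phi-\epsilon$.

*Proof.* In Definition 2, it suffices to consider models with $\|H-G\|\le\|H\|$. By (2), they satisfy $\|G\|\le B$, so their first $N$ coefficients define an element of $\mathcal B$. This proves $\underline\Phi\le\Phi$.

By Lemma 5, a polynomially large $N$ ensures $\|H-G\|_N\ge\Phi-\epsilon/2$ for all $G\in\mathcal B$. By Lemma 6, the finitely many convex sets

$$
\{G\in\mathcal B:\operatorname{err}(G,u)<\Phi-\epsilon\},\qquad u\in\mathcal U_{N,D},
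$$

then have an empty intersection for a polynomially large $D$. They lie in a space of dimension $Nn_un_y$. By Helly's theorem, at most $Nn_un_y+1$ of them already have an empty intersection. ∎

By contraction, these experiments can be simulated accurately in polynomial time, and $\underline\Phi$ can be approximated by the ellipsoid method [19]. Hence the gap problem in item 1) of Theorem 17 is NP-complete as a promise problem.

## VII. Conclusions

For contractive polynomial systems of fixed dimension, we determined how much conservatism a polynomial-time inference on the AE-NLM must accept. Unless P = NP, the best factor is exactly two, and it is attained by the Jacobian linearization. The best factor for verifying a given linear model is three, whereas linear filter design admits no constant factor. All these limits occur for first-order systems with exact data, although their $\ell_2$-gain is tractable.

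Two questions remain open. If only a linear model is required and no error bound, the best factor lies between $4/3$ and $2$ by Corollary 19 and Lemma 4, provided that P ≠ NP. Furthermore, the hard systems have a large degree and a large time constant, so it remains to identify the classes of plants for which SDPs such as the one in [7] are nearly tight.
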